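# Sharp logarithmic and Hölder error bounds for skew-symmetric general mixed quasivariational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The natural residual of a mixed quasivariational inequality is built from a resolvent that depends on a parameter. We determine how well this residual controls the error when the operator is strongly monotone and Lipschitz, the bifunction is continuous, skew-symmetric and convex in its first argument, and the resolvent is one-sided Lipschitz in its parameter with constant $\nu$. Suppose also that the bifunction is defined on the whole space and is uniformly Lipschitz in its first argument. Then a small residual $r$ gives an error $O(r\log(1/r))$ if $\nu=1$, and $O(r^{(a+1)/(a+2)})$ if $1<\nu<2$, where $a^a/(1+a)^{1+a}=\nu-1$. For $\nu\ge2$ the error is $O(\sqrt r)$. The logarithm and the exponents are optimal in this class. In particular, the linear bound stated by Noor and Noor for arbitrary $\nu$, which is true for $\nu<1$, fails for every $\nu\ge1$.

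## 1. Introduction

Variational inequalities give a common language for equilibrium problems in mechanics, economics and optimization. A mixed quasivariational inequality contains, in addition, a convex term that depends on the unknown. Its solutions are the fixed points of a resolvent map, and the defect in the fixed-point equation is the natural residual. An error bound converts this computable quantity into an estimate of the distance to the solution.

For strongly monotone Lipschitz variational inequalities, a linear residual bound goes back to Pang [13]. Regularized gap and D-gap functions were developed in [4, 17], and Solodov [14] treated problems with a fixed convex term. For equilibrium problems, Mastroeni [9] bounded the error by the square root of a gap function, and D-gap functions are studied in [1]. Under strong monotonicity and a Lipschitz-type condition on the bifunction, the proximal map is a quasicontraction for suitable constants and step sizes; see the survey [10]. For moving constraint sets, the uniqueness results of [11, 16] and the residual bounds of [6] require the projection to depend on its parameter with a small Lipschitz constant, in particular one below $1$.

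The closest work is that of Noor and Noor [12]; a set-valued version is studied in [7]. Theorem 3.2 of [12] asserts a global linear error bound for skew-symmetric bifunctions whenever the resolvent is Lipschitz in its parameter, with no restriction on the constant. We show that this assertion is false once the constant reaches $1$. The question is then what can be proved without smallness.

In this paper we replace the Lipschitz condition by a weaker one-sided condition with constant $\nu$, and we answer the question for every $\nu$. Theorem 3.3 bounds the error explicitly in terms of the residual and the regularized gap function. Corollary 3.4 gives bounds in the residual alone for bifunctions that are uniformly Lipschitz or Hölder smooth in the first argument. Theorem 3.7 shows that the exponents are optimal, as is the constant in front of the logarithm at $\nu=1$.

The linear bound for $\nu<1$ and the square-root bound follow from short standard arguments and are included for completeness. What is new is the bound for $1\le\nu<2$ and the optimality for all $\nu\ge1$. Optimality refers to the one-sided constant. If problems are instead classified by the ordinary Lipschitz constant, we do not determine the exact exponent when that constant lies strictly between $1$ and $1+\sqrt2$.

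## 2. Formulations and basic facts

Let $H$ be a real Hilbert space, $K\subset H$ a nonempty closed convex set, $T,g:H\to H$ two operators, and $\varphi:K\times K\to\mathbb R$ a bifunction. We seek $u\in H$ with $g(u)\in K$ such that

$$\langle Tu,z-g(u)\rangle+\varphi(z,g(u))-\varphi(g(u),g(u))\ge0\qquad\forall z\in K.\tag{2.1}$$

For $K=H$ this is the general mixed quasivariational inequality of [12], with a finite bifunction. There the test points are written $z=g(v)$, and $g$ is tacitly taken to be onto. If $\varphi$ does not depend on its second argument, (2.1) is a general mixed variational inequality. If $\varphi=0$ and $g=I$, it is the classical variational inequality. The set $K$ is fixed throughout.

**Assumption 2.1** (in force throughout).

(a) There are $\alpha,\beta,\sigma>0$ such that, for all $u,v\in H$,
$$\langle Tu-Tv,g(u)-g(v)\rangle\ge\alpha\|g(u)-g(v)\|^2,\qquad \|Tu-Tv\|\le\beta\|g(u)-g(v)\|,$$
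and $\|g(u)-g(v)\|\ge\sigma\|u-v\|$.

(b) The bifunction $\varphi$ is continuous, convex in its first argument, and skew-symmetric:
$$\varphi(x,x)+\varphi(y,y)\ge\varphi(x,y)+\varphi(y,x)\qquad\forall x,y\in K.$$

(c) Problem (2.1) has a solution $\bar u$.

Fix $\rho>0$. The resolvent with parameter $y\in K$ is
$$J_yw=\operatorname*{argmin}_{z\in K}\Big\{\rho\varphi(z,y)+\tfrac12\|z-w\|^2\Big\}.$$
For $x=g(u)\in K$, the natural residual and the regularized gap function are

$$R_\rho(u)=x-J_x(x-\rho Tu),\tag{2.2}$$

$$M_\rho(u)=\max_{z\in K}\Big\{\langle Tu,x-z\rangle+\varphi(x,x)-\varphi(z,x)-\frac1{2\rho}\|x-z\|^2\Big\}.\tag{2.3}$$

The maximum is attained at $J_x(x-\rho Tu)$, so one convex program yields both quantities. By the optimality condition for this program, $R_\rho(u)=0$ exactly when $u$ solves (2.1). Strong concavity gives

$$2\rho M_\rho(u)\ge\|R_\rho(u)\|^2.\tag{2.4}$$

We use the following existence result of Blum and Oettli [2]; see also [3, Lemma 2.12].

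**Lemma 2.2.** *Let $C\subset H$ be nonempty, closed and convex. Let $B:C\times C\to\mathbb R$ be continuous and convex in its second argument, with $B(y,y)=0$ and $B(y,z)+B(z,y)\le0$. For each $w\in H$ there is a unique $y\in C$ such that $B(y,z)+\langle y-w,z-y\rangle\ge0$ for all $z\in C$.*

Assumption 2.10 of [12] is the Lipschitz condition

$$\|J_yw-J_xw\|\le\mu\|y-x\|\qquad\forall x,y\in K,\ w\in H.\tag{2.5}$$

We need only its one-sided form.

**Assumption 2.3.** For some $\nu\ge0$,

$$\langle J_yw-J_xw,y-x\rangle\le\nu\|y-x\|^2\qquad\forall x,y\in K,\ w\in H.\tag{2.6}$$

Condition (2.5) implies (2.6) with $\nu=\mu$, but not conversely. For example, take $K=H$ and $\varphi(z,y)=\langle Sy,z\rangle$ with $S$ monotone and continuous. Then (2.6) holds with $\nu=0$, whereas (2.5) requires $S$ to be Lipschitz.

**Definition 2.4.** Let $K=H$ and $1\le q\le2$. We call $\varphi$ *$q$-regular* with constant $L$ if
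$$\varphi(z',y)\le\varphi(z,y)+\langle\xi,z'-z\rangle+L\|z'-z\|^q$$
for all $y,z,z'\in H$ and all subgradients $\xi$ of $\varphi(\cdot,y)$ at $z$.

This holds with $q=1$ if every $\varphi(\cdot,y)$ is $L/2$-Lipschitz. It holds with $q>1$ if every $\varphi(\cdot,y)$ has a $(q-1)$-Hölder gradient with constant $L$.

**Definition 2.5.** The function $\psi(a)=a^a/(1+a)^{1+a}$ decreases strictly from $1$ to $0$ on $(0,\infty)$, since $(\log\psi)'(a)=\log(a/(1+a))$. For $1<\nu<2$, let $a=a(\nu)$ be the root of

$$\psi(a)=\nu-1.\tag{2.7}$$

Put $a(\nu)=0$ for $\nu\ge2$. For $E\ge1$ define

$$\Phi_\nu(E)=\begin{cases}1/(1-\nu),&0\le\nu<1,\\[2pt] e\log E+\sqrt e,&\nu=1,\\[2pt] \dfrac{E^{1/(a+2)}-1}{\nu-1}+\sqrt e\,E^{1/(a+2)},&1<\nu<2,\\[6pt] \sqrt E,&\nu\ge2.\end{cases}$$

Each $\Phi_\nu$ is nondecreasing. Finally, we write $t_+=\max\{t,0\}$ and
$$\theta=\sqrt{1-2\rho\alpha+\rho^2\beta^2},\qquad \kappa=\frac{1+\min\{\rho\beta,\theta\}}{\rho\alpha\sigma}.$$

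## 3. Main results

In this section we prove the error bounds, establish their optimality, and transfer both to the D-gap function. We begin with two lemmas.

Fix $u$ with $x=g(u)\in K$, and put $w=x-\rho Tu$ and $r=\|R_\rho(u)\|$. Apply Lemma 2.2 on $K$ to
$$B(y,z)=\rho\varphi(z,y)-\rho\varphi(y,y).$$
It gives $\hat x\in K$ with

$$B(\hat x,z)+\langle\hat x-w,z-\hat x\rangle\ge0\qquad\forall z\in K.\tag{3.1}$$

Thus $\hat x=J_{\hat x}w$. In general this point differs from $J_xw$. Put $d=\|x-\hat x\|$. The classical argument of [12, 13] bounds the error by $d$.

**Lemma 3.1.** *We have $\|u-\bar u\|\le\kappa d$.*

*Proof.* Put $v=x-g(\bar u)$, $D=\rho(Tu-T\bar u)$ and $s=x-\hat x$. Take $z=g(\bar u)$ in (3.1), and add $\rho$ times (2.1) for $\bar u$ with $z=\hat x$. Skew-symmetry gives $\langle s-D,v-s\rangle\ge0$, that is,
$$\|2s-(v+D)\|\le\|v-D\|.$$
Hence $2d\ge\|v+D\|-\|v-D\|$, and therefore
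$$\rho\alpha\|v\|^2\le\langle v,D\rangle\le d\,\frac{\|v+D\|+\|v-D\|}{2}\le d\big(\|v\|+\min\{\|D\|,\|v-D\|\}\big).$$
Now use $\|D\|\le\rho\beta\|v\|$, $\|v-D\|\le\theta\|v\|$ and $\sigma\|u-\bar u\|\le\|v\|$. ∎

It remains to compare $d$ with $r$. Keeping $w$ fixed, define for $y,z\in K$
$$f_y(z)=\rho\varphi(z,y)+\tfrac12\|z-w\|^2,\qquad F(y,z)=f_y(z)-f_y(y),$$
$$G(y)=\max_{z\in K}\{-F(y,z)\}=-F(y,J_yw).$$
Then $G(x)=\rho M_\rho(u)$, and skew-symmetry reads $F(y,z)+F(z,y)\le0$. Since
$$F(y,z)=B(y,z)+\langle y-w,z-y\rangle+\tfrac12\|z-y\|^2,$$
inequality (3.1) gives

$$G(z)\ge-F(z,\hat x)\ge F(\hat x,z)\ge\tfrac12\|z-\hat x\|^2\qquad\forall z\in K.\tag{3.2}$$

For $t\ge0$ let
$$\Gamma(t)=\inf\{G(z):z\in K,\ \|z-x\|\le t\}.$$
The next lemma shows that a small residual forces $\Gamma$ to decay quickly.

**Lemma 3.2.** *If (2.6) holds with $\nu\ge1$, then*

$$\tfrac12(d-t)^2\le\Gamma(t)\le\frac{r+(\nu-1)t}{t-s}\,\Gamma(s)\qquad(0\le s<t<d).\tag{3.3}$$

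*Proof.* The first inequality follows from (3.2).

Apply Lemma 2.2 on $C=\{z\in K:\|z-x\|\le t\}$. We obtain $y\in C$ that minimizes $f_y$ on $C$. The point $x$ satisfies the norm constraint strictly. By the convex multiplier rule [8, Section 8.3], there is $\lambda\ge0$ such that $y$ minimizes $f_y(z)+\lambda\|z-x\|$ on $K$ and $\lambda(\|y-x\|-t)=0$.

If $\lambda=0$, then $G(y)=0$, so $y=\hat x$ by (3.2). This contradicts $t<d$. Thus $\lambda>0$, and $n=(y-x)/t$ is a unit vector. The norm is differentiable at $y-x$, so the optimality condition is

$$F(y,z)\ge\lambda\langle n,y-z\rangle\qquad\forall z\in K.\tag{3.4}$$

Taking $z=J_yw$ and using (2.6), we get
$$\Gamma(t)\le G(y)\le\lambda\big(\langle n,J_yw-J_xw\rangle+\langle n,J_xw-x\rangle-t\big)\le\lambda\big(r+(\nu-1)t\big).$$
On the other hand, if $z\in K$ and $\|z-x\|\le s$, then skew-symmetry and (3.4) give
$$G(z)\ge-F(z,y)\ge F(y,z)\ge\lambda(t-s).$$
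Hence $\lambda\le\Gamma(s)/(t-s)$, and (3.3) follows. ∎

We now iterate (3.3) in the manner of Stampacchia's lemma [15, Lemma 4.1]. Versions of that lemma with a growing numerator are discussed in [5].

**Theorem 3.3.** *Let Assumptions 2.1 and 2.3 hold, and let $g(u)\in K$. If $R_\rho(u)=0$, then $u=\bar u$. Otherwise,*

$$\|u-\bar u\|\le\kappa\,\|R_\rho(u)\|\;\Phi_\nu\!\left(\frac{2\rho M_\rho(u)}{\|R_\rho(u)\|^2}\right).\tag{3.5}$$

*The bound with $\Phi_2$ holds even without Assumption 2.3.*

*Proof.* If $r=0$, then $G(x)=0$, so $d=0$ by (3.2) and $u=\bar u$ by Lemma 3.1. Let $r>0$ and $E=2G(x)/r^2$, so that $E\ge1$ by (2.4). By Lemma 3.1 it suffices to prove $d\le r\Phi_\nu(E)$.

Inequality (3.2) at $z=x$ gives $d\le r\sqrt E$ without using (2.6). This settles the case $\nu\ge2$ and the last assertion.

If $\nu<1$, the result follows from
$$d^2=\langle J_{\hat x}w-J_xw,\hat x-x\rangle+\langle J_xw-x,\hat x-x\rangle\le\nu d^2+rd.$$

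If $\nu=1$, put $t_j=ejr$. By (3.3), $\Gamma(t_j)\le e^{-j}G(x)$ as long as $t_j<d$. Consequently
$$d\le ejr+r\sqrt E\,e^{-j/2}\qquad(j=0,1,\dots),$$
the inequality being trivial when $t_j\ge d$. The choice $j=\lfloor\log E\rfloor$ gives $d\le r\Phi_1(E)$.

If $1<\nu<2$, put $Q=1+1/a$ and $t_j=r(Q^j-1)/(\nu-1)$. By (2.7),
$$\frac{r+(\nu-1)t_{j+1}}{t_{j+1}-t_j}=(1+a)(\nu-1)=Q^{-a}.$$
As before, (3.3) yields
$$d\le t_j+r\sqrt E\,Q^{-aj/2}\qquad(j=0,1,\dots).$$
Let $X=E^{1/(a+2)}$ and choose $j$ with $Q^j\le X<Q^{j+1}$. Then $t_j\le r(X-1)/(\nu-1)$ and
$$\sqrt E\,Q^{-aj/2}\le X^{(a+2)/2}(Q/X)^{a/2}=Q^{a/2}X\le\sqrt e\,X.$$
This proves (3.5). ∎

Regularity of $\varphi$ in its first argument allows us to eliminate the gap function.

**Corollary 3.4.** *Let Assumptions 2.1 and 2.3 hold with $K=H$, and let $\varphi$ be $q$-regular with constant $L$. Let $u\in H$ and $r=\|R_\rho(u)\|>0$.*

*(i) If $\nu=1$, then*
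$$\|u-\bar u\|\le\kappa r\big(e\log(1+2\rho Lr^{q-2})+\sqrt e\big).$$
*For $q<2$ and $L>0$, the right-hand side is $(\kappa e(2-q)+o(1))\,r\log(1/r)$ as $r\to0$.*

*(ii) If $\nu>1$ and $a=a(\nu)$, then*
$$\|u-\bar u\|\le\kappa\Big(\sqrt e+\frac1{\nu-1}\Big)\Big(r+(2\rho L)^{1/(a+2)}r^{\gamma(\nu,q)}\Big),\qquad \gamma(\nu,q)=\frac{a+q}{a+2}.$$

*(iii) If $q=2$, then $\|u-\bar u\|\le\kappa\sqrt{1+2\rho L}\;r$, even without Assumption 2.3.*

*Proof.* Let $z=J_xw$. Then $\xi=(w-z)/\rho$ is a subgradient of $\varphi(\cdot,x)$ at $z$, and
$$\rho M_\rho(u)=\rho\big(\varphi(x,x)-\varphi(z,x)-\langle\xi,x-z\rangle\big)+\tfrac12r^2\le\rho Lr^q+\tfrac12r^2.$$
So the argument of $\Phi_\nu$ in (3.5) is at most $1+2\rho Lr^{q-2}$. All three statements follow, using the subadditivity of $t\mapsto t^{1/(a+2)}$ in (ii). ∎

For example, $\gamma(5/4,1)=2/3$ and $\gamma(31/27,1)=3/4$.

**Remark 3.5.** Let $K=H$. Near the solution, the rates for $q=1$ need no regularity beyond Assumption 2.1. Indeed, $\varphi$ is bounded near $(g(\bar u),g(\bar u))$. Hence the subgradients $\xi$ of $\varphi(\cdot,x)$ at $x$ are bounded for $x$ near $g(\bar u)$. By (2.3), $M_\rho(u)\le\|Tu+\xi\|\,r=O(r)$ there, and (3.5) applies.

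If (2.5) holds, there is also the reverse estimate
$$\|R_\rho(u)\|\le(1+\mu+\theta)\|g(u)-g(\bar u)\|.$$
As in [12], it follows from $R_\rho(\bar u)=0$, the triangle inequality and the nonexpansiveness of each $J_y$.

We turn to optimality. The examples are sums of one-dimensional blocks placed at widely separated scales. Fix $\mu\ge\nu\ge1$, and put
$$\eta=\nu-1,\qquad\varepsilon=\frac1{1+\mu}.$$
If $\nu=1$, we call $k>0$ *admissible* when

$$\varepsilon(1-\varepsilon)^{(1-\varepsilon)/\varepsilon}\le1-e^{-k\varepsilon}.\tag{3.6}$$

If $\nu>1$, we call $b\ge0$ *admissible* when

$$\begin{cases}\big(1-(1-\varepsilon)^{b/(1+b)}\big)^{1+b}\le\varepsilon^b\big(1-(1+\varepsilon\eta)^{-b}\big),&b>0,\\[2pt] (1-\varepsilon)\eta\ge1,&b=0,\end{cases}\tag{3.7}$$

and in this case we put $k=(1+b)\eta$.

From now on $d>r>0$, $0<\delta\le1$ and $\Lambda>0$ are free parameters. Define on $\mathbb R$
$$\ell(x)=r+\eta(d-x)_+,\qquad p(x)=\big(\min\{x,d\}-\ell(x)\big)_+,\qquad \chi(t)=\min\Big\{1,\Big(1+\frac t{\delta r}\Big)_+\Big\},$$
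$$\omega(x)=\begin{cases}\Lambda e^{-k(d-x)_+/r},&\nu=1,\\ \Lambda\,(r/\ell(x))^{1+b},&\nu>1.\end{cases}$$
The block is

$$h(z,x)=\omega\big(\varepsilon z+(1-\varepsilon)x\big)\,\chi\big(z-p(x)\big)-\omega(0).\tag{3.8}$$

**Lemma 3.6.** *Let $k$ (if $\nu=1$) or $b$ (if $\nu>1$) be admissible. Then:*

*(a) $h$ is Lipschitz on $\mathbb R^2$ and nondecreasing in $z$. Moreover, $|h|\le\Lambda$ and*
$$|h(z,x)-h(z',x)|\le\Lambda\min\{1,(k+1/\delta)|z-z'|/r\}.$$

*(b) For $t\ge0$, $h(z+\nu t,x+t)\ge h(z,x)$ and $h(z+\mu t,x-t)\ge h(z,x)$.*

*(c) $h(0,0)=0$, $h(x,x)\ge0$ for $x\ge0$, and $h(d-(1+\delta)r,d)=-\omega(0)$.*

*(d) For $x<y$, $\int_x^y\big(h(z,y)-h(z,x)\big)\,dz\ge0$.*

*Proof.* The function $\omega$ is nondecreasing, takes values in $(0,\Lambda]$, and is $k\Lambda/r$-Lipschitz. The function $p$ is nondecreasing and $\nu$-Lipschitz, satisfies $0\le p(x)\le x_+$, and equals $d-r$ on $[d,\infty)$. Together with $\varepsilon\mu=1-\varepsilon$, these facts give (a)–(c).

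For (d), note that $h(\cdot,y)\ge h(\cdot,x)$ whenever $x<y$ and $p(x)=p(y)$. This covers $x\ge d$. If $x<d<y$, then $h(\cdot,y)\ge h(\cdot,d)$. Also, the integrand is nonnegative on $[d,y]$, because both factors $\chi$ equal $1$ there. So this case reduces to $y=d$.

We may therefore assume that $x<y\le d$ and $p(y)>p(x)$. Then $p(y)=y-\ell(y)$. If $x\ge p(y)$, then $\chi(z-p(y))=1$ on $[x,y]$, and the integrand is nonnegative. If $x<p(y)$, it suffices, since $0\le\chi\le1$, to prove
$$\int_{y-\ell(y)}^y\omega(\varepsilon z+(1-\varepsilon)y)\,dz\ge\int_x^y\omega(\varepsilon z+(1-\varepsilon)x)\,dz.$$
This is equivalent to

$$\int_{y-\varepsilon\ell(y)}^y\omega(t)\,dt\ge\int_x^{x+\varepsilon(y-x)}\omega(t)\,dt.\tag{3.9}$$

For $\nu=1$, put $\tau=k(y-x)/r$. Then (3.9) reads
$$1-e^{-k\varepsilon}\ge e^{-(1-\varepsilon)\tau}-e^{-\tau}.$$
The right-hand side is largest when $e^{-\varepsilon\tau}=1-\varepsilon$. Its value there is the left-hand side of (3.6), so (3.9) holds.

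For $\nu>1$, put $\tau=\ell(x)/\ell(y)$ and substitute $\zeta=\ell(t)/\ell(y)$. Then (3.9) becomes

$$\int_1^{1+\varepsilon\eta}\zeta^{-1-b}\,d\zeta\ge\int_{\varepsilon+(1-\varepsilon)\tau}^{\tau}\zeta^{-1-b}\,d\zeta.\tag{3.10}$$

If $b=0$, the right-hand side is at most $-\log(1-\varepsilon)$, which is at most $\log(1+\varepsilon\eta)$ by (3.7). If $b>0$, let $\lambda=1-(1-\varepsilon)^{b/(1+b)}\in(0,1)$. Convexity of $\zeta^{-b}$ gives
$$(\varepsilon+(1-\varepsilon)\tau)^{-b}\le\lambda\Big(\frac\varepsilon\lambda\Big)^{-b}+(1-\lambda)\Big(\frac{(1-\varepsilon)\tau}{1-\lambda}\Big)^{-b}=\lambda^{1+b}\varepsilon^{-b}+\tau^{-b}.$$
Combined with (3.7), this proves (3.10). ∎

**Theorem 3.7.** *Let $H=K=\mathbb R$, $T=g=I$ and $1\le q<2$. In each case below there are a $q$-regular bifunction with $L=1$, satisfying Assumption 2.1 with $\bar u=0$, and a sequence $u_n\to0$ with the stated properties. These hold for every $\rho>0$, and $R_n=|R_\rho(u_n)|$ is positive and tends to $0$.*

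*(i) Let $0<c<e(2-q)$. Condition (2.6) holds with $\nu=1$, condition (2.5) holds with some $\mu$, and*
$$\liminf_{n\to\infty}\frac{|u_n-\bar u|}{R_n\log(1/R_n)}\ge c.$$
*For $c=2-q$ one can take $\mu=1$.*

*(ii) Let $\nu>1$ and $\gamma>\gamma(\nu,q)$. Condition (2.6) holds with this $\nu$, condition (2.5) holds with some $\mu$, and*
$$|u_n-\bar u|/R_n^{\gamma}\to\infty.$$
*One can take $\mu=\nu$ if $\nu\ge1+\sqrt2$. One can also take $\mu=\nu$ if*
$$\gamma>\frac{b_\nu+q}{b_\nu+2},\qquad\text{where}\quad b_\nu=\frac{\log(1+1/\nu)}{\log(2\nu/(1+\nu))}.$$

*Proof. Step 1: admissible parameters.* In case (i), choose $k$ with $1/e<k<(2-q)/c$. After division by $\varepsilon$, the two sides of (3.6) tend to $1/e$ and $k$ as $\varepsilon\to0$. So $k$ is admissible for large $\mu$. If $c=2-q$, we may instead take $\mu=1$ and $k=2\log(4/3)<1$, which gives equality in (3.6). In either event $kc<2-q$. Put $\Omega(r)=c\,r\log(1/r)$.

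In case (ii), choose $b>a(\nu)$ with $(b+q)/(b+2)<\gamma$. Then $\psi(b)<\eta$. After division by $\varepsilon^{1+b}$, the two sides of the first line of (3.7) tend to $b\psi(b)$ and $b\eta$. So $b$ is admissible for large $\mu$.

For the two assertions with $\mu=\nu$ we choose $b$ differently. If $\nu\ge1+\sqrt2$, then $\nu(\nu-1)\ge\nu+1$, so $b=0$ is admissible. The value $b=b_\nu$ is always admissible: it satisfies $(1+\varepsilon\eta)^{-b}=1-\varepsilon$, and $1-(1-\varepsilon)^{b/(1+b)}\le\varepsilon$.

With any of these choices of $b$, fix $\gamma'$ such that
$$\frac{b+q}{b+2}<\gamma'<\min\{\gamma,1\},$$
and put $\Omega(r)=r^{\gamma'}$.

*Step 2: the scales.* Let $h_n$ be the block (3.8) with parameters
$$r_n,\qquad d_n=\Omega(r_n),\qquad\delta_n=1/n,\qquad\Lambda_n=m_nr_n^{q-1},$$
and let $c_n>0$ be its value of $\omega(0)$. We choose $m_n$ and $r_n$ inductively. Given the earlier blocks, take $m_n>0$ with

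$$m_n(k+n)\le2^{-n},\qquad m_n\le2^{-n}c_j\quad(j<n).\tag{3.11}$$

By Lemma 3.6(a),(c), there is $N_n\ge0$ such that
$$\sum_{j<n}h_j(z,x)\le N_n\max\{|z|,|x|\}.$$
Now take $r_n>0$ so small that

$$2r_n<d_n<1/n,\qquad c_n\ge2(N_n+1)d_n.\tag{3.12}$$

The first requirement can be met because $\Omega(r)\to0$ and $\Omega(r)/r\to\infty$. For the second, in cases (i) and (ii) respectively,
$$\frac{c_n}{d_n}=\frac{m_nr_n^{\,q-2+kc}}{c\log(1/r_n)},\qquad\frac{c_n}{d_n}\ge m_n\nu^{-1-b}r_n^{\,b+q-\gamma'(b+2)}.$$
The latter estimate uses $r_n+\eta d_n\le\nu d_n$. Both expressions tend to infinity as $r_n\to0$.

*Step 3: the bifunction.* Since $\Lambda_n\le m_n\le2^{-n}$, the series $S=\sum_nh_n$ converges uniformly. Define
$$\varphi(z,x)=\int_0^zS(\zeta,x)\,d\zeta.$$
This function is continuous, and it is convex and continuously differentiable in $z$. It is skew-symmetric by Lemma 3.6(d). For $z\ne z'$, Lemma 3.6(a) and (3.11) give
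$$|h_n(z,x)-h_n(z',x)|\le m_n(k+n)^{q-1}|z-z'|^{q-1}\le2^{-n}|z-z'|^{q-1}.$$
Hence $\varphi$ is $q$-regular with $L=1$. Since $S(0,0)=0$, the point $\bar u=0$ solves (2.1).

For any $\rho>0$, the point $J_xw$ is the root $z$ of $z+\rho S(z,x)=w$. The left-hand side is strictly increasing in $z$, so Lemma 3.6(b) yields
$$-\mu t\le J_{x+t}w-J_xw\le\nu t\qquad(t\ge0).$$
This proves (2.5) and (2.6).

*Step 4: the residual.* Put $u_n=d_n$. Then $R_\rho(u_n)=d_n-z$, where $z$ is the zero of the strictly increasing function
$$z\mapsto z-d_n+\rho\big(d_n+S(z,d_n)\big).$$
This function is positive at $d_n$ by Lemma 3.6(c).

Let $z_n=d_n-(1+1/n)r_n\in[0,d_n]$. By (3.11), $\sum_{j>n}\Lambda_j\le c_n/2$. Therefore Lemma 3.6(c) and (3.12) give
$$d_n+S(z_n,d_n)\le(N_n+1)d_n-c_n+\tfrac12c_n\le0.$$
So the function is negative at $z_n$, and
$$0<R_n<(1+1/n)r_n.$$
Since $\Omega$ is increasing near $0$, for large $n$ we have
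$$\Omega(R_n)\le\Omega\big((1+1/n)r_n\big)\le(1+1/n)\,u_n.$$
This proves (i). It also proves (ii), because $\gamma'<\gamma$. ∎

**Remark 3.8.** By Theorem 3.7(ii), the exponent $\gamma(\nu,q)$ in Corollary 3.4 cannot be increased when $q<2$, even locally and with a constant depending on the problem. Consequently the power $1/(a(\nu)+2)$ of $E$ in $\Phi_\nu$ cannot be decreased for any $\nu>1$. For $\rho=1$ the examples have $\kappa=1$, so the coefficient $e$ of the logarithm in $\Phi_1$ cannot be decreased either.

The example in (i) with $\mu=1$ satisfies all the hypotheses of [12, Theorem 3.2], for any prescribed resolvent constant at least $1$. It violates the asserted inequality $\|u-\bar u\|\le k_2\|R_\rho(u)\|$ for every $k_2$. The gap in that proof occurs in [12, (3.7)], where the second argument of $\varphi$ is taken to be $J_xw$ rather than $x$. This amounts to identifying $J_xw$ with $\hat x$.

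We finish with the D-gap function. For $\rho'>\rho$, put $D_{\rho',\rho}=M_{\rho'}-M_\rho$.

**Theorem 3.9.** *Let Assumptions 2.1 and 2.3 hold with $K=H$ and $\nu>1$, the latter at step size $\rho$. Let $\varphi$ be $q$-regular with $1\le q<2$. Then there is a constant $C$ such that*
$$\|u-\bar u\|\le C\Big(D_{\rho',\rho}(u)^{1/2}+D_{\rho',\rho}(u)^{\gamma(\nu,q)/2}\Big)\qquad\forall u\in H.$$
*In this class of problems the exponent $\gamma(\nu,q)/2$ cannot be increased.*

*Proof.* As in [17], use the maximizer in (2.3) for each step size as a test point for the other. This gives
$$\tfrac12\Big(\frac1\rho-\frac1{\rho'}\Big)\|R_\rho(u)\|^2\le D_{\rho',\rho}(u)\le\tfrac12\Big(\frac1\rho-\frac1{\rho'}\Big)\|R_{\rho'}(u)\|^2.$$
The left inequality and Corollary 3.4(ii) prove the bound. The right inequality and Theorem 3.7(ii), whose examples work for all step sizes at once, prove optimality. ∎

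**Remark 3.10.** Consider the smaller class of $q$-regular problems, $1\le q<2$, that satisfy (2.5) with $\mu=\nu$. Our results give the optimal order $r\log(1/r)$ at $\nu=1$ and the optimal exponent $q/2$ for $\nu\ge1+\sqrt2$. For $1<\nu<1+\sqrt2$ they place the optimal exponent between $\gamma(\nu,q)$ and $(b_\nu+q)/(b_\nu+2)$. Both numbers differ from $1$ by an amount of order $\nu-1$ as $\nu\downarrow1$. We have not determined the exact value for this smaller class in that interval.
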